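# A Fixed-Rank Approximation Scheme for Tikhonov-Regularized Low-Rank Matrix Recovery with Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of rank-constrained matrix completion with a Frobenius penalty of weight $\lambda>0$, for arbitrary data and sampling patterns. For fixed rank $r$, fixed $\lambda$ and fixed $\varepsilon>0$, we give a randomized algorithm that uses linearly many arithmetic operations and returns a matrix of rank at most $r$ whose objective value is within a factor $1+\varepsilon$ of the minimum. After one singular value decomposition, the same holds for weighted low-rank approximation with arbitrary weights of bounded ratio. For fixed $r$ and $\varepsilon$, the cost grows as $\exp(O(\lambda^{-1}\log^2\lambda^{-1}))$ when $\lambda\to0$. Under the Gap Exponential Time Hypothesis, this exponent is optimal up to the logarithms once $\varepsilon$ is a small enough constant. Exact minimization is NP-hard for every fixed rank and every fixed rational $\lambda>0$.

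**Keywords.** Approximation scheme; Low-rank matrix recovery; Non-convex minimization; Tikhonov regularization; Weighted low-rank approximation.

## 1. Introduction

This paper concerns the non-convex problem

$$\min_{\operatorname{rank}X\le r}\ f_\lambda(X):=\frac12\|\mathscr P_\Omega(X-M)\|_F^2+\frac\lambda2\|X\|_F^2, \tag{1.1}$$

where $X,M\in\mathbb R^{m\times n}$, $\lambda>0$, and $\mathscr P_\Omega$ sets the entries outside $\Omega$ to zero. Up to a positive factor and an additive constant, (1.1) is the case $\kappa=1+1/\lambda$ of the weighted problem

$$\min_{\operatorname{rank}X\le r}\ \Phi(X):=\sum_{i,j}w_{ij}(X_{ij}-A_{ij})^2,\qquad 1\le w_{ij}\le\kappa. \tag{1.2}$$

Miao, Tang and Wang [1] used (1.1) to test a variant of the Davis–Yin splitting method [2, 3] in which the reflection coefficient $2$ is replaced by $\alpha\in(\frac32,2]$. With step size $\gamma$, this replacement adds $\frac{2-\alpha}{2\gamma}\|X\|_F^2$ to the objective [1, Theorem 3.2(ii)], and their experiments subtract that term again. A Tikhonov term thus enters both through the model and through the algorithm. The analysis in [1] concerns stationary points. We ask what this term does to the difficulty of the *global* problem.

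Keshavan and Montanari [4] studied a Frobenius penalty under random sampling. For randomly sampled incoherent matrices, Ge et al. [5] and Chen and Li [6] excluded spurious local minima by means of a row-norm penalty. Bertsimas et al. [7] solved (1.1) to certified optimality by branch-and-bound, without a polynomial bound on the running time.

On the other hand, Gillis and Glineur [8] proved that weighted low-rank approximation is NP-hard in rank one. Their instances have zero weights or a weight ratio that grows with the dimension. Razenshteyn et al. [9] obtained $(1+\varepsilon)$-approximations when the weight matrix has few distinct columns or low rank, together with a conditional exponential lower bound in the number of distinct columns. Ban et al. [10] refined these algorithms when the factors are penalized. The methods of Musco et al. [11] and Bhaskara et al. [12] enlarge the rank and incur an additive error, and the output of Woodruff and Yasuda [13] need not have low rank. For general weights in $[1,\kappa]$, the truncated singular value decomposition (SVD) gives a factor $\kappa$. We know of no earlier approximation scheme for (1.1) or (1.2) that keeps the rank $r$ and allows arbitrary patterns or weights.

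We give such a scheme. Its cost is linear in the size of the problem, apart from one SVD in the case of (1.2), and is multiplied by $2^{O(\mathcal L)}$, where

$$\mathcal L=\kappa r^2\Big(\frac1\varepsilon+\log(\kappa r)\Big)\log\frac{2\kappa r}{\varepsilon}. \tag{1.3}$$

We also prove that (1.1) is NP-hard for each fixed rational $\lambda$, however large. Under the Gap Exponential Time Hypothesis, an exponent of order $1/\lambda$ is necessary for small constant $\varepsilon$.

The algorithm follows the exhaustive sampling principle of Arora et al. [14], used for low-rank problems in [9, 15]. It relies on leverage score sampling [16, 17] and residual sampling [18]. Two observations make these tools work for unstructured weights. First, a single sample of columns serves the differently weighted regressions of all the rows. Second, the unknown optimal factor can be localized row by row, at the scale of the residual of the initial approximation.

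Section 2 collects notation and known results. Section 3 presents and analyzes the algorithm for (1.2). Section 4 applies it to (1.1) and proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Rows of matrices are written as column vectors. Throughout, $1\le r\le\min\{m,n\}$ and $0<\varepsilon\le1$. Both (1.1) and (1.2) minimize a coercive continuous function on a closed set, so their minima are attained. The minimum of (1.2) is denoted by $\Phi^*$.

**Definition 2.1.** A *$(1+\varepsilon)$-solution* is a matrix of rank at most $r$ whose objective value is at most $1+\varepsilon$ times the minimum.

**Lemma 2.1.** ([19]) *Let $Y_t$ be finitely many independent random $r\times r$ matrices with $0\preceq Y_t\preceq LI$ and $\sum_t\mathbb EY_t=\mu I$. Then $\sum_tY_t\succeq\frac\mu2I$ with probability at least $1-re^{-\mu/(8L)}$.*

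**Lemma 2.2.** ([20]) *Let $\Gamma$ be a graph with independence number $a$. For every nonnegative vector $z$ indexed by its vertices,*

$$\sum_iz_i^2+2\sum_{\{i,j\}\in E(\Gamma)}z_iz_j\ge\frac1a\Big(\sum_iz_i\Big)^2.$$

**Definition 2.2.** ([21, 22]) The *Gap Exponential Time Hypothesis* (Gap-ETH) asserts the existence of $\delta,c_0>0$ with the following property. No randomized algorithm running in time $O(2^{c_0d})$ distinguishes, with probability $2/3$, satisfiable 3-CNF formulas with $d$ clauses from those in which every assignment violates at least $\delta d$ clauses.

Upper bounds below count arithmetic operations, including square roots and random draws. Remark 4.1 treats the bit model, in which the lower bounds are stated.

## 3. Main Algorithm and Approximation Analysis

### 3.1. The sampling algorithm

The algorithm starts from any matrix $A_0$ of rank at most $r$. Write

$$A_0=PB^T,\qquad B=QR,$$

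where $P\in\mathbb R^{m\times r}$ and $Q\in\mathbb R^{n\times r}$ have orthonormal columns. Let $b_j$ and $q_j$ be the rows of $B$ and $Q$, so that $b_j=R^Tq_j$. Let $e_j$ be the $j$-th column of $A-A_0$, and put $\tau=\|A-A_0\|_F$. We assume $\tau>0$, since otherwise $A_0$ is optimal. Define

$$\theta_j^2=\|e_j\|^2+\tau^2\|q_j\|^2,\qquad \nu_j=\frac{\theta_j^2}{(r+1)\tau^2}.$$

Then $\nu$ is a probability vector. The parameters are

$$h=\frac{\varepsilon}{7\kappa r},\quad \eta=\frac{\varepsilon\tau^2}{4r},\quad K=\Big\lceil\frac{1400\kappa^2r^2}{\varepsilon}\Big\rceil,\quad s=\Big\lceil512\kappa r\Big(\frac1\varepsilon+\log(\kappa r)\Big)\Big\rceil.$$

---

**Algorithm 1.** Run $N=5(2K+1)^{(r+2)s}$ independent trials of Steps 1–3, and return the product $\hat U\hat V^T$ with the smallest value of $\Phi$.

1. Independently for $t=1,\dots,s$, leave slot $t$ empty with probability $\frac12$. Otherwise draw $j_t$ from $\nu$, draw $k_t$ uniformly from $\{1,\dots,K\}$, draw $g_t$ uniformly from $\{-K,\dots,K\}^r$, and set $y_t=b_{j_t}+h\theta_{j_t}g_t$.

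2. For each $i$, let the $i$-th row $\hat u_i$ of $\hat U$ minimize
$$\hat c_i(u)=\frac1s\sum_{t\text{ nonempty}}\frac{2w_{ij_t}}{k_t\nu_{j_t}}\big(\langle u,y_t\rangle-A_{ij_t}\big)^2+\eta\|u\|^2.$$

3. Choose $\hat V\in\arg\min_{V\in\mathbb R^{n\times r}}\Phi(\hat UV^T)$.

---

**Remark 3.1.** Step 1 guesses $s$ rows of a nearly optimal right factor, together with their sampling probabilities. Steps 2 and 3 are least-squares problems that split into systems of order $r$.

### 3.2. Approximation analysis

We first show that each row of an optimal factor lies in a known ball.

**Lemma 3.1.** *(Localization) Every minimizer of (1.2) can be written as $UV^T$, where $U^TU=I_r$ and the rows of $V$ satisfy $\|v_j-b_j\|\le5\kappa\theta_j$.*

*Proof.* Let $X^*$ be a minimizer. Choose $U\in\mathbb R^{m\times r}$ with orthonormal columns whose span contains the columns of $X^*$. By the polar decomposition, we may multiply $U$ on the right by an orthogonal matrix so that $S=U^TP$ is symmetric and positive semidefinite. Then $0\preceq S\preceq I$. Put $\Pi=UU^T$ and $V=X^{*T}U$.

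Since $\|A-X^*\|_F^2\le\Phi^*\le\Phi(A_0)\le\kappa\tau^2$, we have

$$\|(I-\Pi)PR^T\|\le\|(I-\Pi)A_0\|_F\le\|A_0-X^*\|_F\le2\sqrt\kappa\,\tau.$$

Moreover, $(I-S)^2\preceq I-S^2=P^T(I-\Pi)P$. Therefore

$$\|(I-S)b_j\|\le\|(I-\Pi)Pb_j\|\le2\sqrt\kappa\,\tau\|q_j\|. \tag{3.1}$$

The $j$-th column of $A$ is $a_j=Pb_j+e_j$. By optimality, $v_j$ minimizes the weighted distance from $Uv$ to $a_j$. Comparing with $v=Sb_j$, for which $Uv=\Pi Pb_j$, gives

$$\|Uv_j-a_j\|\le\sqrt\kappa\,\|a_j-\Pi Pb_j\|\le\sqrt\kappa\,\|e_j\|+2\kappa\tau\|q_j\|. \tag{3.2}$$

Finally,

$$v_j-b_j=U^T(Uv_j-a_j)+U^Te_j-(I-S)b_j.$$

By (3.1) and (3.2), its norm is at most $2\kappa\|e_j\|+4\kappa\tau\|q_j\|\le5\kappa\theta_j$. □

Next we round this factor to the grid of Step 1 and bound its ridge leverage scores by $\nu$.

**Lemma 3.2.** *(Discretization) There is $\bar V\in\mathbb R^{n\times r}$ with rows $\bar v_j=b_j+h\theta_j\bar g_j$, where $\bar g_j\in\{-K,\dots,K\}^r$, such that:*

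*(i) the number $\Psi^*:=\min_{U}\{\Phi(U\bar V^T)+\eta\|U\|_F^2\}$ is at most $(1+\frac\varepsilon4)\Phi^*+\frac\varepsilon2\tau^2$;*

*(ii) with $G=\bar V^T\bar V+\eta I$, the numbers $\ell_j=\bar v_j^TG^{-1}\bar v_j$ satisfy $\sum_j\ell_j\le r$ and $\ell_j\le Kr\nu_j$.*

*Proof.* Take $U,V$ from Lemma 3.1. Obtain $\bar g_j$ by rounding each coordinate of $(v_j-b_j)/(h\theta_j)$ toward zero, with $\bar g_j=0$ if $\theta_j=0$. Then

$$\|\bar g_j\|_\infty\le5\kappa/h\le K,\qquad \|\bar v_j-b_j\|\le5\kappa\theta_j,\qquad \|\bar v_j-v_j\|\le h\theta_j\sqrt r.$$

(i) We have $\kappa\|U(\bar V-V)^T\|_F^2\le\kappa h^2r(r+1)\tau^2\le\frac2{49}\varepsilon^2\tau^2$. Young's inequality gives

$$\Phi(U\bar V^T)\le\Big(1+\frac\varepsilon4\Big)\Phi^*+\Big(1+\frac4\varepsilon\Big)\frac2{49}\varepsilon^2\tau^2\le\Big(1+\frac\varepsilon4\Big)\Phi^*+\frac\varepsilon4\tau^2.$$

Adding $\eta\|U\|_F^2=\varepsilon\tau^2/4$ proves (i).

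(ii) First, $\sum_j\ell_j=\operatorname{tr}(G^{-1}\bar V^T\bar V)\le r$. We also have

$$\|\bar VG^{-1/2}\|\le1,\qquad \|G^{-1/2}\|\le\frac{2\sqrt r}{\tau\sqrt\varepsilon},\qquad \|\bar V-B\|\le5\kappa\sqrt{r+1}\,\tau.$$

Hence $\|RG^{-1/2}\|=\|BG^{-1/2}\|\le16\kappa r/\sqrt\varepsilon$. Since $\|q_j\|\le\theta_j/\tau$, it follows that

$$\sqrt{\ell_j}\le\|G^{-1/2}R^Tq_j\|+\|G^{-1/2}(\bar v_j-b_j)\|\le\frac{26\kappa r\theta_j}{\tau\sqrt\varepsilon}.$$

Thus $\ell_j\le676\kappa^2r^2(r+1)\nu_j/\varepsilon\le Kr\nu_j$. □

Put $\bar k_j=\lceil\ell_j/(r\nu_j)\rceil$ if $\ell_j>0$, and $\bar k_j=0$ otherwise. Let $\pi_j=\bar k_j\nu_j/2$. By Lemma 3.2(ii),

$$\bar k_j\le K,\qquad \sum_j\pi_j\le1,\qquad \pi_j\ge\frac{\ell_j}{2r}. \tag{3.3}$$

In particular, $\pi_j=0$ only if $\bar v_j=0$. An *ideal slot* equals $(j,\bar k_j,\bar g_j)$ with probability $\pi_j$ and is empty with the remaining probability. Ideal slots are used only in the analysis.

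**Lemma 3.3.** *(One sample serves all rows) Suppose that Step 2 is run with $s$ independent ideal slots. Then, with probability at least $\frac12$,*

$$\Phi(\hat U\bar V^T)+\eta\|\hat U\|_F^2\le\Big(1+\frac\varepsilon2\Big)\Psi^*.$$

*Proof.* Define

$$c_i(u)=\sum_jw_{ij}(\langle u,\bar v_j\rangle-A_{ij})^2+\eta\|u\|^2,\qquad G_i=\sum_jw_{ij}\bar v_j\bar v_j^T+\eta I.$$

Then $G\preceq G_i\preceq\kappa G$. Let $u_i^*$ minimize $c_i$, with value $c_i^*$, so that $\sum_ic_i^*=\Psi^*$. We must bound the sum of the excesses $D_i=c_i(\hat u_i)-c_i^*$.

Half the Hessian of $\hat c_i$ is

$$\hat G_i=\frac1s\sum_{t=1}^sZ_{it},\qquad Z_{it}=\frac{w_{ij_t}}{\pi_{j_t}}\bar v_{j_t}\bar v_{j_t}^T+\eta I,$$

with $Z_{it}=\eta I$ for an empty slot. Define $\hat G$ in the same way with all weights equal to one. Then $\hat G_i\succeq\hat G$ for all $i$.

Put $\xi_i=\frac12\nabla\hat c_i(u_i^*)$. Then $\hat u_i-u_i^*=-\hat G_i^{-1}\xi_i$ and $D_i=\xi_i^T\hat G_i^{-1}G_i\hat G_i^{-1}\xi_i$. Also,

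$$\xi_i^T\hat G_i^{-1}\xi_i=\hat c_i(u_i^*)-\hat c_i(\hat u_i)\le\hat c_i(u_i^*).$$

Consequently,

$$\hat G_i\succeq G_i/\beta\quad\Longrightarrow\quad D_i\le\min\big\{\beta^2\,\xi_i^TG_i^{-1}\xi_i,\ \beta\,\hat c_i(u_i^*)\big\}. \tag{3.4}$$

We now estimate the two quantities in (3.4). The vector $\xi_i$ is a constant plus an average of $s$ independent, identically distributed terms, and $\mathbb E\xi_i=\frac12\nabla c_i(u_i^*)=0$. Write $\rho_{ij}=\langle u_i^*,\bar v_j\rangle-A_{ij}$. By (3.3) and $G_i\succeq G$,

$$\mathbb E\,\xi_i^TG_i^{-1}\xi_i\le\frac1s\sum_{j:\pi_j>0}\frac{w_{ij}^2\rho_{ij}^2\ell_j}{\pi_j}\le\frac{2\kappa r}{s}c_i^*. \tag{3.5}$$

The matrices $G_i^{-1/2}Z_{it}G_i^{-1/2}$ have mean $I$ and norm at most $2\kappa r+1\le3\kappa r$. Let $\mathcal B_{it}$ be the event that $\frac1s\sum_{t'\ne t}Z_{it'}\succeq G_i/4$ fails. Since $s-1\ge s/2$, Lemma 2.1 and the choice of $s$ give

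$$\mathbb P(\mathcal B_{it})\le p_0:=re^{-s/(48\kappa r)}\le\frac{\varepsilon}{64\kappa}.$$

Let $\mathcal B_i$ be the event that $\hat G_i\succeq G_i/4$ fails. Then $\mathcal B_i\subset\mathcal B_{it}$ for every $t$. We can write $\hat c_i(u_i^*)=\frac1s\sum_t\zeta_{it}$, where $\zeta_{it}\ge0$ depends only on slot $t$ and $\mathbb E\zeta_{it}\le c_i^*$. Since $\mathcal B_{it}$ is independent of slot $t$,

$$\mathbb E\big[\mathbf 1_{\mathcal B_i}\hat c_i(u_i^*)\big]\le\frac1s\sum_t\mathbb E\big[\mathbf 1_{\mathcal B_{it}}\zeta_{it}\big]\le p_0c_i^*. \tag{3.6}$$

The same application of Lemma 2.1 shows that the event $\mathcal A=\{\hat G\succeq G/4\}$ has probability at least $1-p_0$. On $\mathcal A$, we have $\hat G_i\succeq G_i/(4\kappa)$ for all rows simultaneously. Use (3.4) with $\beta=4$ outside $\mathcal B_i$, and with $\beta=4\kappa$ on $\mathcal A\cap\mathcal B_i$. By (3.5) and (3.6),

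$$\mathbb E[\mathbf 1_{\mathcal A}D_i]\le\Big(\frac{32\kappa r}s+4\kappa p_0\Big)c_i^*\le\frac\varepsilon8c_i^*.$$

Summing over $i$ and applying Markov's inequality, we obtain $\sum_iD_i\le\frac\varepsilon2\Psi^*$ with probability at least $1-p_0-\frac14\ge\frac12$. □

**Theorem 3.1.** *(Global approximation) Let $1\le w_{ij}\le\kappa$, and let $A$ be arbitrary. Given the factors of $A_0$, Algorithm 1 uses $2^{O(\mathcal L)}mn$ operations, with $\mathcal L$ as in (1.3). With probability at least $0.9$, its output $X$, which has rank at most $r$, satisfies*

$$\Phi(X)\le(1+\varepsilon)\Phi^*+\varepsilon\|A-A_0\|_F^2. \tag{3.7}$$

*In particular, if $A_0$ is the rank-$r$ truncated SVD of $A$ and the algorithm is run with $\varepsilon/2$, then $X$ is a $(1+\varepsilon)$-solution of (1.2) with probability at least $0.9$.*

*Proof.* Suppose that a trial produces a tuple of ideal slot values for which the inequality of Lemma 3.3 holds. By Step 3 and Lemma 3.2(i),

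$$\Phi(\hat U\hat V^T)\le\Phi(\hat U\bar V^T)\le\Big(1+\frac\varepsilon2\Big)\Psi^*\le(1+\varepsilon)\Phi^*+\varepsilon\tau^2.$$

When $\pi_j>0$, Step 1 produces the slot $(j,\bar k_j,\bar g_j)$ with probability

$$\frac{\nu_j}{2K(2K+1)^r}\ge\frac{\pi_j}{(2K+1)^{r+2}}.$$

It produces an empty slot with probability $\frac12$. So every tuple is at least $(2K+1)^{-(r+2)s}$ times as likely in Step 1 as under ideal sampling. By Lemma 3.3, each trial achieves (3.7) with probability at least $\frac12(2K+1)^{-(r+2)s}$. All $N$ trials therefore fail with probability at most $e^{-5/2}<0.1$.

A trial takes $O(mnsr^3)$ operations, and $\log(Nsr^3)=O(\mathcal L)$. For the truncated SVD, $\tau^2\le\Phi^*$ because $w_{ij}\ge1$, which gives the last assertion. □

**Remark 3.2.** Enumerating all outcomes of Step 1 gives a deterministic algorithm that achieves (3.7) in $2^{O(\mathcal L)}mn^{s+1}$ operations.

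## 4. Applications to Low-Rank Matrix Recovery

### 4.1. Approximation for every positive regularization parameter

**Theorem 4.1.** *(Linear-time scheme) Let $\lambda>0$ and $\kappa=1+1/\lambda$. For every $\Omega$ and $M$, a $(1+\varepsilon)$-solution of (1.1) can be computed in factored form, with probability at least $0.9$, in $2^{O(\mathcal L)}(|\Omega|+m+n)$ operations.*

*Proof.* Put $A=\mathscr P_\Omega M/(1+\lambda)$. Let $w_{ij}=\kappa$ on $\Omega$ and $w_{ij}=1$ elsewhere. Completing squares gives

$$\frac2\lambda f_\lambda(X)=\Phi(X)+(1+\lambda)\|A\|_F^2. \tag{4.1}$$

Run Algorithm 1 with $A_0=0$, taking $B=0$ and coordinate vectors as the columns of $P$ and $Q$. By (3.7) and (4.1), the output is a $(1+\varepsilon)$-solution.

Step 2 reads at most $s$ columns. In Step 3, the normal matrix of column $j$ is

$$\hat U^T\hat U+\lambda^{-1}\sum_{i:(i,j)\in\Omega}\hat u_i\hat u_i^T,$$

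and the right-hand side involves only observed entries. The objective can be evaluated using $\|\hat U\hat V^T\|_F^2=\langle\hat U^T\hat U,\hat V^T\hat V\rangle$. Hence a trial takes $O((|\Omega|+m+n)sr^3)$ operations. □

**Remark 4.1.** (i) For rational input, Theorem 4.1 holds in the bit model, with time $2^{O(\mathcal L)}$ times a polynomial in the input length. Only the $\theta_j$ can be irrational. In the grid they may be replaced by rational numbers in $[\theta_j/2,\theta_j]$, since $10\kappa/h\le K$. Drawing each slot with at least half its prescribed probability multiplies the required number of trials by at most $2^s$.

(ii) Since $\min f_\lambda\le f_\lambda(0)$, a $(1+\varepsilon)$-solution $X$ satisfies

$$\|\mathscr P_\Omega(X-M)\|_F^2\le\|\mathscr P_\Omega(Y-M)\|_F^2+\lambda\|Y\|_F^2+\varepsilon\|\mathscr P_\Omega M\|_F^2$$

for all $Y$ of rank at most $r$. This is an additive guarantee for unregularized completion of the kind proved in [12]. It needs no increase in rank, but its cost is exponential in the parameters.

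(iii) If the added quadratic term is not subtracted, the method of [1] with $\alpha<2$ targets (1.1) with parameter $\lambda+(2-\alpha)/\gamma$. Theorem 4.1 applies to that problem with $\kappa\le1+\gamma/(2-\alpha)$, even when $\lambda=0$.

### 4.2. Lower bounds

Let $\Gamma$ be a graph on $n$ vertices. Let $\Omega_\Gamma$ consist of the diagonal positions and both positions of each edge. With $T=\lceil3\sqrt n\rceil$, take

$$M=\operatorname{diag}\big((1+\lambda)TI_{r-1},\,I_n\big).$$

Observe all entries in the first $r-1$ rows and columns, and the positions $\Omega_\Gamma$ in the lower right block.

**Lemma 4.1.** *(Optimal value) If $\Gamma$ has independence number $a$, then this instance satisfies*

$$2\min_{\operatorname{rank}X\le r}f_\lambda(X)=(r-1)\lambda(1+\lambda)T^2+n-\frac{a}{1+\lambda a}.$$

*Proof.* Put $\varphi(Y)=\|\mathscr P_{\Omega_\Gamma}(Y-I)\|_F^2+\lambda\|Y\|_F^2$. For $Y=uv^T$, let $z_i=|u_iv_i|$ and $\sigma=\sum_iz_i$. Then

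$$(u_iv_i-1)^2\ge(z_i-1)^2,\qquad u_i^2v_j^2+u_j^2v_i^2\ge2z_iz_j,\qquad \|Y\|_F^2\ge\sigma^2.$$

Lemma 2.2 gives

$$\varphi(Y)\ge n-2\sigma+\Big(\frac1a+\lambda\Big)\sigma^2\ge n-\frac a{1+\lambda a}.$$

Equality holds when $u=v$ is $(1+\lambda a)^{-1/2}$ times the indicator vector of a maximum independent set. This proves the case $r=1$.

For $r\ge2$, partition $X$ like $M$ and put $y=\|X_{12}\|_F^2+\|X_{21}\|_F^2$. Then

$$2f_\lambda(X)-(r-1)\lambda(1+\lambda)T^2=(1+\lambda)\big(\|X_{11}-TI\|_F^2+y\big)+\varphi(X_{22}). \tag{4.2}$$

The matrix $\operatorname{diag}(TI,Y)$, with $Y$ optimal in rank one, attains the claimed value.

Conversely, at a minimizer, (4.2) is at most $\varphi(0)=n$. Hence $y\le n$, $\varphi(X_{22})\le n$, and $\sigma_{\min}(X_{11})\ge2\sqrt n$. The matrix $Z=X_{21}X_{11}^{-1}X_{12}$ therefore satisfies $\|Z\|_F\le y/(4\sqrt n)$. The Schur complement $X_{22}-Z$ has rank at most one. Since $\sqrt\varphi$ is $\sqrt{1+\lambda}$-Lipschitz,

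$$\varphi(X_{22}-Z)\le\varphi(X_{22})+2\sqrt{n(1+\lambda)}\,\|Z\|_F+(1+\lambda)\|Z\|_F^2\le\varphi(X_{22})+(1+\lambda)y.$$

So (4.2) is at least the rank-one minimum of $\varphi$. □

**Theorem 4.2.** *(Hardness) Fix $r\ge1$.*

*(i) For every fixed rational $\lambda>0$, there is $C>0$ such that computing a $(1+\frac1{Cn^3})$-solution of (1.1) for $n\times n$ matrices is NP-hard. In particular, no deterministic algorithm computes $(1+\varepsilon)$-solutions in time polynomial in the input length and $1/\varepsilon$, unless $\mathrm P=\mathrm{NP}$.*

*(ii) Assume Gap-ETH. There are $\varepsilon_0,c>0$ such that no randomized algorithm, given $\lambda\in(0,1]$ as part of the input, computes a $(1+\varepsilon_0)$-solution in time $2^{c/\lambda}$ times a polynomial in the input length.*

*(iii) Assume Gap-ETH. For every fixed rational $\lambda>0$, there is $c>0$ such that no randomized algorithm, given $\varepsilon$, computes a $(1+\varepsilon)$-solution in time $2^{c/\sqrt\varepsilon}$ times a polynomial in the input length.*

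*The same statements hold for (1.2) with $\kappa=1+1/\lambda$.*

*Proof.* The value in Lemma 4.1 is at most $C_0n$, where $C_0=1+16(r-1)\lambda(1+\lambda)$. Lowering $a$ by $\Delta$ raises this value by at least $\Delta/(1+\lambda n)^2$. Hence a $(1+\varepsilon)$-solution distinguishes $a\ge k$ from $a\le k-\Delta$ whenever

$$\varepsilon<\frac{\Delta}{C_0n(1+\lambda n)^2}. \tag{4.3}$$

Taking $\Delta=1$ reduces the independent set problem to (1.1) and proves (i).

Given a 3-CNF formula with $d$ clauses, form the standard graph on its $n=3d$ literal occurrences. Two occurrences are adjacent if they lie in the same clause or contradict each other. The independence number equals the largest number of simultaneously satisfiable clauses. Thus the two cases of Definition 2.2 are separated by $\Delta=\delta n/3$.

For (ii), take $\lambda=1/n$. Then $C_0\le32r$, and (4.3) holds with $\varepsilon_0=\delta/(400r)$. For (iii), take $\varepsilon=\delta/(4C_0(1+\lambda n)^2)$, so that $\varepsilon^{-1/2}=O(n)$. In both cases, an algorithm with a small enough $c$ contradicts Gap-ETH.

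Finally, by (4.1), every $(1+\varepsilon)$-solution of the associated problem (1.2) is also one of (1.1). □

## 5. Conclusions

For fixed rank, every fixed positive Tikhonov parameter gives problem (1.1) a linear-time randomized approximation scheme, whatever the sampling pattern. No fixed parameter makes exact minimization tractable, unless $\mathrm P=\mathrm{NP}$. For fixed rank and a small fixed $\varepsilon$, the cost as $\lambda\to0$ is $\exp(O(\lambda^{-1}\log^2\lambda^{-1}))$, and under Gap-ETH it cannot be $\exp(o(\lambda^{-1}))$. The corresponding statements hold for weighted low-rank approximation in terms of the weight ratio.

These are complexity results, and Algorithm 1 is not meant to compete with splitting methods in practice. We have not determined the optimal dependence on $r$. For fixed $r$ and $\lambda$, our bounds leave the best exponent between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}\log(2/\varepsilon)$.
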